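# Randomly Initialized Majorization-Minimization Solves Robust Matrix Factorization in Every Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that majorization-minimization (MM) for robust matrix factorization (RMF), started from small random factors, recovers the underlying matrix exactly. The data follow the usual synthetic model: an $n\times n$ matrix with Gaussian factors of any fixed rank, randomly missing entries, and symmetric outliers. The fraction of outliers may be *any number below one*, and $O(n\log n)$ observed entries suffice. With suitable weights, the number of iterations is polylogarithmic in $n$. The algorithm uses no spectral initialization, thresholding, projection, extra columns or injected noise. To our knowledge, earlier global guarantees for this non-smooth model were confined to rank one. Our proof shows that the random start selects a reflection symmetry, under which the dynamics split into coupled positive rank-one systems with explicit Lyapunov functions. The same argument gives global convergence of the subgradient method.

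## Introduction

We study the non-smooth and non-convex program

$$\min_{U,V\in\mathbb R^{n\times r}}\ \|W\odot(M-UV^T)\|_1+\frac{\lambda d}{2}\left(\|U\|_F^2+\|V\|_F^2\right).\tag{1}$$

Here $M$ is a rank-$r$ matrix $L$ plus outliers, $W$ is a 0-1 mask with about $d$ ones per row, and $\|\cdot\|_1$ is the entrywise $\ell_1$-norm. This RMF model is widely used in computer vision (Ke and Kanade 2005; Cabral et al. 2013). It is NP-hard in general (Gillis and Vavasis 2018).

Xu, Lin, Zhao and Zha (2016) solve (1) by Algorithm 1, whose convex surrogate approximates the non-smooth objective itself. Their guarantee is that limit points are stationary. However, even $U=V=0$ is stationary. Their experiment asks for much more: it measures the distance to $L$, for Gaussian factors of rank 10 with 80% of the entries missing and 40% corrupted. We prove that in this model the algorithm finds $L$, and that it needs no informed starting point.

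> **Algorithm 1: MM for RMF**
>
> **Input:** $U_0,V_0$, and weights $\lambda\ge0$, $\rho>0$.
>
> For $t=0,1,\dots$, let $(U_{t+1},V_{t+1})$ minimize
> $$\|W\odot(M-UV_t^T-U_tV^T+U_tV_t^T)\|_1+\frac{\lambda d}2\left(\|U\|_F^2+\|V\|_F^2\right)+\frac{\rho d}2\left(\|U-U_t\|_F^2+\|V-V_t\|_F^2\right).$$

### Existing Guarantees for RMF

Convex relaxation recovers $L$ despite a constant fraction of outliers (Candès et al. 2011; Li 2013), but has $n^2$ variables. For factored methods there are five groups of results.

1. In rank one, the $\ell_1$ objective has no spurious local minima under suitable assumptions, either on non-negative factors (Fattahi and Sojoudi 2020) or without outliers (Josz and Lai 2022; Guan and So 2024).
2. Near the solution, sharpness gives fast convergence of prox-linear methods such as Algorithm 1 (Charisopoulos et al. 2021). Gong, Lai and Ma (2026) prove that the true factors are sharp local minima in general rank, for a full mask and an outlier fraction $O(1/\log n)$. They observe convergence from a small initialization numerically.
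3. Spectral initialization combined with thresholding and projection tolerates an outlier fraction that decreases with the rank (Yi et al. 2016).
4. For Gaussian linear measurements, the subgradient method converges from a small initialization (Ma and Fattahi 2023). The proof uses a restricted isometry property that entrywise observations lack.
5. For the squared loss without outliers, gradient descent completes a matrix from a small initialization (Ma and Fattahi 2024).

**Table 1:** What the five groups of results cover.

| | #1 | #2 | #3 | #4 | #5 | Ours |
|---|---|---|---|---|---|---|
| Entrywise observations | √ | √ | √ | × | √ | √ |
| Rank above one | × | √ | √ | √ | √ | √ |
| Outliers | √ | √ | √ | √ | × | √ |
| Start far from the solution | √ | × | × | √ | √ | √ |

### Contributions

(a) We prove that Algorithm 1, from a small random start, converges to $L$ for every fixed rank and every outlier fraction below one (Theorem 3). It needs $O(n\log n)$ entries, which is the optimal order. It reaches accuracy $\varepsilon$ in $O(\log n+\sqrt{\log n}\,\log(1/\varepsilon))$ iterations.

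(b) We identify the mechanism (Proposition 1 and Theorem 1). The $r$ columns grow to full size at different times. Meanwhile the sign of the residual need not resemble a multiple of the residual, so a comparison with least squares is unavailable. We use symmetry and positivity instead.

(c) We prove global linear convergence of the unregularized subgradient method (Theorem 4). For Gaussian factors and exact rank, this explains the behavior observed by Gong, Lai and Ma.

Our results have three limits. The factors are isotropic Gaussian, whereas several of the works above allow general incoherent matrices. Our constants depend on $r$ in a way that we do not track. Finally, $\rho$ must exceed a large constant, so we cover the globally majorant variant of Xu et al. with a large proximal weight, but not their locally majorant variant.

## Our Symmetry Principle

Fix $r\ge1$ and a symmetric real random variable $S$ with $q=\mathbb P(S=0)>0$. Thus $1-q$ is the fraction of outliers. No moment assumption is made. Put

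$$\ell(x)=\mathbb E\left(|x-S|-|S|\right),\qquad \psi(x)=\mathbb E\operatorname{sign}(x+S).\tag{2}$$

Then $\ell\ge0$ is convex and $\ell'=\psi$ almost everywhere. The function $\psi$ is odd and non-decreasing, with $q\le\psi\le1$ on $(0,\infty)$. Let $\tilde\ell$ be the convolution of $\ell$ with a smooth even probability density on $[-\kappa,\kappa]$, and let $\tilde\psi=\tilde\ell'$. Then $x\tilde\psi(x)\ge q|x|-\kappa$.

A sign vector $\sigma\in\{\pm1\}^r$ acts on $\mathbb R^r$ coordinatewise.

**Definition 1 (Symmetric Cloud).** A symmetric cloud is a finitely supported probability measure $\nu$ on $\mathbb R^r$ that is invariant under all $\sigma$, and whose non-zero atoms have no zero coordinate.

**Definition 2 (Positive Map).** A map $u:\operatorname{supp}\nu\to\mathbb R^r$ is positive if $u(\sigma\xi)=\sigma u(\xi)$ for all $\sigma,\xi$, and $u_a(\xi)/\xi_a>0$ for all $a$ and all $\xi\ne0$.

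Think of $\xi$ as a row of a true factor and of $u(\xi)$ as its current estimate. Averaging over the mask and the outliers leads to the flow

$$\dot u(\xi)=\int\tilde\psi\big(\xi\cdot\zeta-u(\xi)\cdot u(\zeta)\big)\,u(\zeta)\,d\nu(\zeta).\tag{3}$$

This is a smooth finite-dimensional system with linear growth. Its solution $u^\tau$ therefore exists for all $\tau\ge0$. All proofs are in the Supplementary Material.

**Proposition 1.** *If $u^0$ is positive, so is every $u^\tau$. Moreover, for each $a$ and each $\beta\in(0,1]$, the following quantity is non-increasing in $\tau$:*

$$\Psi_{a,\beta}(u)=\int\left[(\beta^2\xi_a^2-u_a^2)_++(u_a^2-\beta^{-2}\xi_a^2)_+\right]d\nu.\tag{4}$$

Each column has its own Lyapunov functions. Hence a column that lags behind cannot be destroyed by the others.

Near $u=0$, the flow is governed by the operator $\mathsf Kf(\xi)=\mathbb E[\psi(\xi\cdot\zeta)f(\zeta)]$ on $L^2(N(0,I_r))$. Its leading eigenfunctions form a positive map.

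**Proposition 2.** *The largest eigenvalue $\gamma>0$ of $\mathsf K$ has multiplicity $r$. All other eigenvalues have modulus at most some $\gamma'<\gamma$. The coordinates of a bounded map $\phi(\xi)=\varphi(|\xi|)\xi$ form an orthonormal basis of the top eigenspace, where $\varphi$ is positive and continuous on $(0,\infty)$ and $\phi(0)=0$.*

Write $\mathcal W_2$ for the quadratic Wasserstein distance.

**Theorem 1 (Convergence of the Flow).** *Given $\varepsilon>0$ and $K\ge1$, there are $\omega,\bar s>0$ such that each $s\in(0,\bar s]$ admits $T<\infty$ and $\kappa_0>0$ with the following property. Let $\nu$ be a symmetric cloud with $\kappa+\mathcal W_2(\nu,N(0,I_r))\le\kappa_0$. Let $u^0$ be positive, with*
$$\|u^0-s\Theta\phi\|_{L^2(\nu)}\le\omega s$$
*for a diagonal matrix $\Theta$ with entries in $[1/K,K]$. Then $\|u^\tau-\mathrm{id}\|_{L^2(\nu)}\le\varepsilon$ for some $\tau\le T$.*

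**Remark 1.** Sign symmetries have been used to simplify the mean-field dynamics of neural networks (Li, Ma and Zhang 2020). The role of positivity in rank-one RMF was identified by Fattahi and Sojoudi (2020). In our setting neither property is imposed. The random start selects the axes of reflection, and Proposition 2 supplies positivity.

## Solving Robust Matrix Factorization from a Random Start

We use the following model, in which all random objects are independent.

- $L=U_\star V_\star^T$, where the rows $\xi_i$ of $U_\star$ and $\zeta_j$ of $V_\star$ are $N(0,I_r)$.
- $M_{ij}=L_{ij}+S_{ij}$, where the $S_{ij}$ are copies of $S$.
- $W_{ij}$ is Bernoulli$(p)$, and $d=pn$.
- The entries of $U_0$ and $V_0$ are $N(0,n^{-2b})$. Here $b\ge5+2/g$ is fixed, with $g=(\gamma-\gamma')/2$.

We stack $(U,V)$ into a $2n\times r$ matrix $Z$. For a matrix with rows $z_i$, put $[Z]_m=(n^{-1}\sum_i|z_i|^m)^{1/m}$ and $[Z]_\infty=\max_i|z_i|$. We write $\|Z\|=[Z]_2$, with the corresponding inner product $\langle\cdot,\cdot\rangle$. The normalized loss is

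$$h(X)=\frac1{nd}\sum_{i,j}W_{ij}\left(|X_{ij}-M_{ij}|-|S_{ij}|\right),\qquad h(L)=0.\tag{5}$$

The optimality condition in Algorithm 1 reads

$$Z_{t+1}=(1-\eta_t\lambda)Z_t+\eta_t\mathcal H_tZ_t,\qquad \mathcal H_t=\frac1d\begin{pmatrix}0&H_t\\H_t^T&0\end{pmatrix},\qquad H_t\in W\odot\operatorname{Sign}(M-X_t).\tag{6}$$

Here $\operatorname{Sign}(0)=[-1,1]$, $\eta_t=1/(\lambda+\rho)$, and $X_t=U_{t+1}V_t^T+U_tV_{t+1}^T-U_tV_t^T$. The subgradient method is also of the form (6), with $X_t=U_tV_t^T$ and prescribed steps $\eta_t>0$. We treat both methods together, and put $\tau_t=\sum_{j<t}\eta_j$.

The propositions below concern the regime
$$n\to\infty,\qquad d/\log n\to\infty,\qquad\lambda\to0,\qquad\sup_t\eta_t\to0,\qquad\sum_t\eta_t/\log n\to\infty .$$
A statement holds *typically* if, for each $\delta>0$, it holds with probability at least $1-\delta$ for all large $n$. Its constants $C,c>0$ may depend on $r$, the law of $S$, $b$ and $\delta$. Each $o(1)$ is a deterministic sequence that does not depend on $t$.

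### The Global Phase

A small start acts like a power iteration, as in Stöger and Soltanolkotabi (2021). Let $\Phi$ be the $2n\times r$ matrix with rows $\phi(\xi_i)$ and $\phi(\zeta_j)$, and put
$$s_t=n^{-b-1/2}\prod_{j<t}\big(1+\eta_j(\gamma-\lambda)\big).$$

**Proposition 3.** *There is an $r\times r$ matrix $\Omega$ with independent $N(0,1/2)$ entries, independent of the factors, outliers and mask, such that typically*

$$\|Z_t-s_t\Phi\Omega\|\le\big(Cs_t^{1/8}+o(1)\big)s_t\qquad\text{whenever }n^{-4}\le s_t\le c.\tag{7}$$

In the singular bases of $\Omega$, the matrix $\Phi\Omega$ becomes a positive map. Theorem 1 then leads to the following result.

**Theorem 2.** *For all $\varepsilon,\delta>0$ there is $C$ such that the following holds. Suppose that $n\ge C$, $d\ge C\log n$, $\lambda\le1/C$, $\sup_t\eta_t\le1/C$ and $\sum_t\eta_t\ge C\log n$. With probability at least $1-\delta$, there are an orthogonal matrix $O$ and an index $t_*$ with*
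$$\tau_{t_*}\le C\log n,\qquad\|Z_{t_*}-Z_\star O\|\le\varepsilon,\qquad\max_{t\le t_*}\|Z_t\|\le C.$$

### Exact Recovery

Let $Z'=(U',V')=(U_\star A,V_\star A^{-T})$ be a factorization of $L$. For $E=(E_U,E_V)$, define
$$\mathcal TE=E_UV'^T+U'E_V^T,\qquad\mathcal N=\{(U'\Gamma,-V'\Gamma^T):\Gamma\in\mathbb R^{r\times r}\},\qquad[E]_\circ=\min_{N\in\mathcal N}[E-N]_1 .$$

**Proposition 4.** *Typically, for all $A$ with singular values in $[1/2,2]$ and all $E$,*

$$h(L+\mathcal TE)\ge c\,[E]_\circ.\tag{8}$$

*If $E$ has only one non-zero row, $[E]_\circ$ may be replaced by $[E]_1$.*

Theorem 2 controls the rows only on average. The $[\cdot]_1$ form of sharpness in (8) lets us conclude without knowing that every row is accurate.

**Theorem 3 (Exact Recovery by MM).** *Fix $r$, the law of $S$, $b$, $\delta>0$ and $p_0>0$. There is $C$ such that the following holds. Suppose that*
$$n\ge C,\qquad d\ge C\log n,\qquad\rho\ge C,\qquad0\le\lambda\le\frac1{C\sqrt{\log n}},$$
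*and that either $\lambda\ge C/\sqrt d$ or $p\ge p_0$. With probability at least $1-\delta$, Algorithm 1 satisfies $U_tV_t^T\to L$. More precisely, for every $\varepsilon\in(0,1/4)$, we have $\|U_tV_t^T-L\|_F\le\varepsilon n$ whenever*
$$t\ge\begin{cases}C\rho\left(\log n+\lambda^{-1}\log(1/\varepsilon)\right),&\lambda>0,\\[2pt] C\left(\rho\log^2n+\log\log(1/\varepsilon)\right),&\lambda=0.\end{cases}$$

Contribution (a) is the case $\rho=C$, $\lambda=1/(C\sqrt{\log n})$ and $d\ge C^4\log n$. This order of $d$ is necessary, since for $d\le\frac12\log n$ some row is unobserved with high probability.

**Theorem 4 (Exact Recovery by Subgradients).** *Fix the same quantities, and let $\lambda=0$ and $p\ge p_0$. Run the subgradient method with $\eta_t=c_1n^{-1/2}(1-c_1/n)^t$, where $c_1>0$ is a sufficiently small constant. For all large $n$, with probability at least $1-\delta$,*
$$\|U_tV_t^T-L\|_F\le Cn(1-c_1/n)^t\qquad\text{for all }t.$$

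**Remark 2.** These results cannot follow from the absence of spurious local minima, because $L$ need not be globally optimal (compare Remark 1 of Gong, Lai and Ma). Take $\lambda=0$, $p\ge p_0$, $q<1$ and $\mathbb P(|S|>x)=(1-q)x^{-1/2}$ for $x\ge1$. With high probability, some observed outlier exceeds $n^3$, while $\|L\|_1=O(n^2)$. The rank-one matrix that fits only this entry then has a smaller loss than $L$. Both algorithms still converge to $L$.

## Conclusions

In the standard random model, MM for RMF finds the true matrix from a random start, in every fixed rank and with the optimal order of observations. The reason is a reflection symmetry that the iteration acquires by itself. Ill-conditioned factors, polynomial dependence on the rank, and the long steps of locally majorant MM remain open.

# Supplementary Material

## Preliminaries

We use three standard facts.

**(T1)** Let an $n\times n$ matrix have independent centered entries, bounded by 2 and with variances at most $p$. If $d\ge\log n$, its operator norm is at most $C\sqrt d$, both in expectation and with probability $1-n^{-2}$ (Bandeira and van Handel 2016).

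**(T2)** Let $f_{ij}$ be independent random 1-Lipschitz functions that vanish at 0 and are independent of $W$. Let $\epsilon_{ij}$ be independent random signs. For any bounded set of matrices $X$, symmetrization and contraction (Ledoux and Talagrand 1991) give
$$\mathbb E\sup_X\Big|\sum_{i,j}\big(W_{ij}f_{ij}(X_{ij})-p\,\mathbb Ef_{ij}(X_{ij})\big)\Big|\le4\,\mathbb E\sup_X\Big|\sum_{i,j}\epsilon_{ij}W_{ij}X_{ij}\Big|.$$

**(T3)** The norm of a symmetric Hilbert–Schmidt operator with an almost everywhere positive kernel is a simple eigenvalue, with a positive eigenfunction (Jentzsch's theorem).

By (T1), Chernoff's bound and the law of large numbers, the following hold typically.

- Every row and column of $W$ has at most $2d$ ones, and $\|W-p\mathbf 1\mathbf 1^T\|_{op}\le C\sqrt d$.
- The empirical laws of $(\xi_i)$ and $(\zeta_j)$ are within $o(1)$ of $N(0,I_r)$ in $\mathcal W_2$.
- $[Z_\star]_4\le C$ and $[Z_\star]_\infty\le C\sqrt{\log n}$.

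Consequently $\|\mathcal H_t\|_{op}\le2$ and $\|Z_{t+1}-Z_t\|\le3\eta_t\|Z_t\|$. Also, for $n\times r$ matrices $P,P'$, testing $W$ against their vectors of row norms gives

$$\frac1{nd}\|W\odot PP'^T\|_1\le\min\left\{[P]_1[P']_1+Cd^{-1/2}\|P\|\|P'\|,\ \ p^{-1}[P]_1[P']_1\right\}.\tag{9}$$

If no constant $C$ worked in Theorem 2 or 3, counterexamples for $C=1,2,\dots$ would form a sequence in our asymptotic regime. It therefore suffices to prove that the conclusions hold typically along such a sequence.

## Proofs

### Proof of Proposition 1

The transformation $u\mapsto\sigma u(\sigma\,\cdot)$ maps solutions of (3) to solutions. By uniqueness, the identity $u(\sigma\xi)=\sigma u(\xi)$ persists. In particular, $u$ vanishes at the origin if the origin is an atom.

Let $\nu_+$ be the image of $\nu$ under coordinatewise absolute value. For $\xi,\zeta$ in its support, put $e_a=\xi_a\zeta_a-u_a(\xi)u_a(\zeta)$. Averaging (3) over the signs of $\zeta$ gives

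$$\dot u_a(\xi)=\int k_a(\xi,\zeta)\,u_a(\zeta)\,d\nu_+(\zeta),\qquad k_a=\mathbb E_\sigma\big[\sigma_a\tilde\psi(\sigma\cdot e)\big].\tag{10}$$

With $R=\sum_{a'\ne a}\sigma_{a'}e_{a'}$, we have $k_a=\frac12\mathbb E_\sigma[\tilde\psi(R+e_a)-\tilde\psi(R-e_a)]$. Hence $k_a$ is symmetric in $(\xi,\zeta)$, and $k_a=w_ae_a$ with $0\le w_a\le\sup\tilde\psi'$. As long as $u$ is positive,
$$\dot u_a(\xi)\ge-u_a(\xi)\int w_a\,u_a(\zeta)^2\,d\nu_+(\zeta).$$
So no positive coordinate reaches zero in finite time.

Write $x=u_a(\xi)/\xi_a$ and $y=u_a(\zeta)/\zeta_a$. Let $f$ be non-decreasing on $(0,\infty)$, with $f(1/x)=-f(x)$. By (10) and the symmetry of $k_a$,

$$\int\dot u_au_af(x)\,d\nu_+=\frac12\iint k_a\,u_a(\xi)u_a(\zeta)\big(f(x)-f(1/y)\big)\,d\nu_+d\nu_+\le0.\tag{11}$$

Indeed, $k_a$ is a non-negative multiple of $1-xy$, whereas $f(x)-f(1/y)$ is a non-negative multiple of $xy-1$. For $f(x)=\mathbf 1\{x>1/\beta\}-\mathbf 1\{x<\beta\}$, the left side equals $\frac12\frac d{d\tau}\Psi_{a,\beta}$ for almost every $\tau$. ∎

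### Proof of Proposition 2

The operator $\mathsf K$ commutes with all orthogonal maps. For $I\subseteq\{1,\dots,r\}$, consider the functions with $f(\sigma\xi)=\sigma_If(\xi)$, where $\sigma_I=\prod_{a\in I}\sigma_a$. These invariant subspaces decompose $L^2$. After restriction to the positive orthant, $\mathsf K$ acts on the $I$-th one by the kernel
$$k_I(\xi,\zeta)=\mathbb E_\sigma[\sigma_I\,\psi(\xi\cdot\sigma\zeta)].$$
Since $\psi$ is odd, $k_\emptyset=0$. For $a\in I$ and $R=\sum_{a'\neq a}\sigma_{a'}\xi_{a'}\zeta_{a'}$,
$$k_I=\tfrac12\,\mathbb E_\sigma\big[\sigma_{I\setminus\{a\}}\big(\psi(R+\xi_a\zeta_a)-\psi(R-\xi_a\zeta_a)\big)\big].$$
The increments are non-negative, so $|k_I|\le k_{\{a\}}$. They are all at least $2q$ on the open set where $\xi_a\zeta_a>\sum_{a'\ne a}\xi_{a'}\zeta_{a'}$. On this set $k_{\{a\}}>0$, and $|k_I|<k_{\{a\}}$ if $|I|\ge2$.

Any two points $\xi,\xi'$ of the open orthant satisfy this inequality with all $\zeta$ near the $a$-th axis.	So the square of the operator with kernel $k_{\{a\}}$ has a positive kernel. By (T3) applied to the square, this operator has a simple, strictly dominant eigenvalue $\gamma>0$, with a positive unit eigenfunction $\phi_a$. Permutation symmetry shows that $\gamma$ does not depend on $a$.

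Suppose that $|I|\ge2$ and that a unit eigenfunction $f$ for $k_I$ has an eigenvalue of modulus at least $\gamma$. Then
$$\gamma\le\iint|k_I|\,|f|\otimes|f|\le\iint k_{\{a\}}\,|f|\otimes|f|\le\gamma .$$
This forces $|f|=\phi_a$ and $|k_I|=k_{\{a\}}$ almost everywhere, a contradiction. Compactness of $\mathsf K$ now gives $\gamma'<\gamma$.

Define $\phi=(\phi_a)$ pointwise by $\phi=\gamma^{-1}\mathsf K\phi$. It is bounded, vanishes at 0, and has positive coordinates on the open orthant. It is continuous off the origin by dominated convergence. The map $f\mapsto\mathbb E[f(\xi)\xi]$ commutes with orthogonal maps and sends $(\phi_a)$ to a positive multiple of the standard basis. Hence $\phi(O\xi)=O\phi(\xi)$ for all orthogonal $O$, which gives the stated radial form. ∎

### Proof of Theorem 1

In this proof, norms are those of $L^2(\nu)$, and $C$ depends only on $r$ and $q$. The terms $o(1)$ tend to zero with $\kappa_0$, which is chosen last. Fix a small $\alpha>0$ depending on $\varepsilon,r,q$.

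*Step 1: bounds that hold at all times.* Proposition 1 with $\beta=1$ says that $\int|u_a^2-\xi_a^2|\,d\nu$ does not increase. Thus, whenever $\|u^0\|\le1/2$,

$$\|u_a^\tau\|^2\le\|u_a^0\|^2+2\|\xi_a\|^2\le3.\tag{12}$$

Now put $\beta=c_0s$, with $c_0\in(0,1)$. We bound the two parts of $\Psi_{a,\beta}(u^0)$.

If $|u_a^0|<\beta|\xi_a|$ and $\varphi(|\xi|)>2Kc_0$, then $|u_a^0-s\Theta_{aa}\phi_a|\ge\beta|\xi_a|$. So the first part, divided by $\beta^2$, is at most
$$\int\xi_a^2\,\mathbf 1\{\varphi(|\xi|)\le2Kc_0\}\,d\nu+\omega^2/c_0^2 .$$
The integral is small for small $c_0$ and $\kappa_0$, since $\varphi$ is positive and continuous and $\nu$ is close to a Gaussian in $\mathcal W_2$.

The second part is supported where $|\xi_a|\le\beta$ or $|u_a^0|>1$. This set has measure $O(s)+o(1)$. As $\phi$ is bounded, this part divided by $\beta^2$ is at most $(2\omega^2+O(s)+o(1))/c_0^2$, with an implied constant depending on $K$ and $\phi$.

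Choose $c_0$ first, and then $\omega$ and $\bar s$. By Proposition 1 we obtain

$$\Psi_{a,\beta}(u^\tau)\le\alpha\beta^2\qquad\text{for all }a\text{ and }\tau.\tag{13}$$

At a given time, call an atom *good* if it is non-zero and $u_a(\xi)/\xi_a\ge\beta/2$ for all $a$. Let $\mathcal G$ and $\mathcal B$ be the sets of good and other atoms. By (13), $\int\xi_a^2\,\mathbf 1\{|u_a|<\beta|\xi_a|/2\}\,d\nu\le4\alpha/3$. Splitting at $|\xi_a|=\alpha^{1/3}$ gives $\nu(\mathcal B)\le C\alpha^{1/3}$.

*Step 2: the good atoms become accurate.* The energy $\frac12\iint\tilde\ell(\xi\cdot\zeta-u(\xi)\cdot u(\zeta))\,d\nu\,d\nu$ starts in $[0,C]$, stays non-negative, and has derivative $-\|\dot u\|^2$. Fix a time $\tau\le T$ at which $\|\dot u\|\le C/\sqrt T$.

Apply (11) with $f(x)=(x-1)/(x+1)$, sum over $a$, and use (12). We get
$$\sum_a\iint k_ae_a\,\frac x{1+x}\,\frac y{1+y}\,d\nu_+d\nu_+\le\frac C{\sqrt T}.$$
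Every integrand is non-negative, and both fractions are at least $\beta/3$ on $\mathcal G\times\mathcal G$. Moreover,
$$\sum_ak_ae_a=\mathbb E_\sigma\big[(\sigma\cdot e)\tilde\psi(\sigma\cdot e)\big]\ge q\max_a|e_a|-\kappa .$$
Therefore $\iint_{\mathcal G\times\mathcal G}|e_a|\,d\nu_+d\nu_+\le\chi$, where $\chi=C(\beta^{-2}T^{-1/2}+\kappa)$.

Let $m=\int_{\mathcal G}\xi_a\,d\nu_+$ and $m'=\int_{\mathcal G}u_a\,d\nu_+$. Then $m\ge1/2$ and $m'\ge0$. Integrating $e_a$ in one variable, and then in both, gives
$$\int_{\mathcal G}|m\xi_a-m'u_a|\,d\nu_+\le\chi,\qquad|m^2-m'^2|\le\chi .$$
It follows that $\int_{\mathcal G}|u-\xi|\,d\nu\le C\chi$.

*Step 3: the other atoms follow.* Put $w(\xi)=\xi-u(\xi)$ and $J=\int|w|\,d\nu$. By Step 2, (12) and Cauchy–Schwarz, $J\le C\chi+C\alpha^{1/6}$. This is at most $1/5$ when $T$ is large and $\kappa_0$ is small.

The residual in (3) equals $w(\xi)\cdot u(\zeta)+\xi\cdot w(\zeta)$. Also, $\int|v\cdot u(\zeta)|\,d\nu(\zeta)\ge(0.7-J)|v|\ge|v|/2$ for all $v$. Using $x\tilde\psi(x)\ge q|x|-\kappa$ and $|\tilde\psi|\le1$, we find
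$$\dot u(\xi)\cdot w(\xi)\ge\tfrac q2|w(\xi)|-2|\xi|J-\kappa .$$
Integration over $\mathcal B$ gives $\int_{\mathcal B}|w|\,d\nu\le C\chi+C\alpha^{1/6}J$. Together with Step 2, this yields $J\le C\chi$.

*Step 4: from $L^1$ to $L^2$.* On the positive orthant, let $\bar u_a=\min(u_a,\xi_a/\beta)$. By (13), $\|u_a-\bar u_a\|^2\le\alpha$. Since $|\bar u_a-\xi_a|\le\min(|w|,\xi_a/\beta)$, every $R>0$ satisfies
$$\|\bar u_a-\xi_a\|^2\le\frac{RJ}\beta+\frac1{\beta^2}\int\xi_a^2\,\mathbf 1\{|\xi_a|>R\}\,d\nu .$$
Choose $R$ large, then $T$ large, then $\kappa_0$ small. The right side is then at most $\alpha$, and so $\|u-\mathrm{id}\|\le2\sqrt{r\alpha}\le\varepsilon$. ∎

### Proof of Proposition 3

*Step 1: the operator at the origin.* Let $H^\circ=W\odot\operatorname{sign}(M)$, and define $\mathcal H^\circ$ as in (6). Given the factors, $H^\circ$ has mean $p\bar H$, where $\bar H_{ij}=\psi(L_{ij})$. By (T1), $\|H^\circ/d-\bar H/n\|_{op}\le Cd^{-1/2}$.

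Since $\phi$ is bounded, the Gram matrix of $\Phi/\sqrt2$ for $\langle\cdot,\cdot\rangle$ is typically $I+O(n^{-1/2})$. Let $Q$ be its symmetric orthonormalization, with adjoint $Q^*=Q^T/n$. The rows of $Q$ are bounded. Typically,

$$\begin{gathered}\|\mathcal H^\circ Q-\gamma Q\|\le Cd^{-1/2},\qquad\|Q^*\mathcal H^\circ Q-\gamma I\|_F\le Cn^{-1/2},\\ \|\bar H/n\|_{op}\le\gamma+o(1),\qquad\langle\mathcal H^\circ y,y\rangle\le(\gamma'+o(1))\|y\|^2\quad\text{if }Q^*y=0.\end{gathered}\tag{14}$$

For the first bound, each row of $\mathcal H^\circ\Phi-\gamma\Phi$ has mean zero and variance $O(1/d)$. For the second, $(nd)^{-1}\sum H^\circ_{ij}\phi(\xi_i)\phi(\zeta_j)^T$ has mean $\gamma I$ and variance $O(1/n)$, because terms sharing no index are independent.

For the last two, consider any symmetric square-integrable kernel evaluated at the points $(\xi_i,\zeta_j)$ and divided by $n$. The norm of this matrix is at most the norm of the kernel operator plus $o(1)$. To see this, truncate the eigenfunction expansion, apply the law of large numbers to the retained eigenfunctions, and bound the remainder in Frobenius norm. We apply this to $\psi(\xi\cdot\zeta)$ and to $\psi(\xi\cdot\zeta)-\gamma\phi(\xi)\cdot\phi(\zeta)$. When $Q^*y=0$, the term $\gamma\phi(\xi)\cdot\phi(\zeta)$ contributes a non-positive amount to the quadratic form.

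*Step 2: few signs change.* Conditioning on $\xi_i$ and $S_{ij}$ gives $\mathbb P(|M_{ij}|\le\theta)\le\mathbb E\min(1,\theta/|\xi_i|)\le C\sqrt\theta$. Define
$$J_\theta=W\odot\mathbf 1\{|M|\le\theta\},\qquad\pi_\theta=n^{-2}\sum_{i,j}\mathbb P(|M_{ij}|\le\theta\mid L).$$
A union bound shows that typically $J_\theta=0$ for $\theta\le n^{-5}$. Typically, for all $\theta\le1$,

$$\pi_\theta+\frac{\|J_\theta\|_1}{nd}\le C\theta^{1/4},\qquad\frac{\|J_\theta\|_{op}}d\le C(\theta^{1/8}+d^{-1/2}).\tag{15}$$

For the first bound, multiply its left side by $\theta^{-1/4}$, sum over dyadic $\theta$, and apply Markov's inequality. For the second, the conditional mean of $J_\theta$ has Frobenius norm at most $d\sqrt{\pi_\theta}$. Apply (T1) at the $O(\log n)$ dyadic levels above $n^{-5}$. Monotonicity covers the other values of $\theta$.

Let $\theta=\|Z_t\|\le1$. Give each of the $2n$ rows a weight equal to its norm in $Z_t$ plus its norm in $Z_{t+1}-Z_t$. Then $|(X_t)_{ij}|$ is at most the product of the two corresponding weights. At most $4\theta n$ rows have weight above $\sqrt\theta$. Outside these rows and columns, $H_t-H^\circ$ is supported on $J_\theta$.

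The restriction of $W$ to at most $4\theta n$ rows has at most $8\theta nd$ ones, and operator norm at most $2d\sqrt\theta+C\sqrt d$. The same holds for columns. Hence, by (15),

$$\|\mathcal H_t-\mathcal H^\circ\|_{op}\le C(\theta^{1/8}+d^{-1/2}),\qquad\|Q^*(\mathcal H_t-\mathcal H^\circ)Q\|_F\le C\theta^{1/4}.\tag{16}$$

If $\theta\le n^{-4}$, all entries of $X_t$ have modulus at most $4n^{-7}$, and so $\mathcal H_t=\mathcal H^\circ$.

*Step 3: the exactly linear iterations.* By (14), $\mathcal H^\circ$ has $r$ eigenvalues near $\gamma$, and the others lie in $[-2,\gamma'+o(1)]$. By the spectral gap, its top eigenspace has an orthonormal basis $\hat Q$ with $\|\hat Q-Q\|\le Cd^{-1/2}$. Applying $Q^*$ to the eigenvalue equation then shows that the top eigenvalues are $\gamma+O(n^{-1/2}+d^{-1})$.

Choose $\hat Q$ as a function of the factors, outliers and mask. On the exceptional event, let it be any fixed orthonormal system. Define $\Omega$ by $\hat Q^*Z_0=\sqrt2\,s_0\Omega$. It has the stated law and is independent of these data.

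Let $t_0$ be the first index with $\tau_{t_0}\ge g^{-1}\log n$. For $t\le t_0$ we have $\|Z_t\|\le Cn^{-b}e^{2\tau_t}\le n^{-4}$, so $\mathcal H_t=\mathcal H^\circ$. Up to time $t_0$, the top eigencomponents of $Z_t/s_t$ change by factors
$$1+O\big((n^{-1/2}+d^{-1})\log n\big)=1+o(1).$$
The remaining component starts with norm at most $C\sqrt n$, and shrinks at least by the factor $1-g\eta_t$ in each step. At $t_0$ its norm is at most $Cn^{-1/2}$.

Write $Z_t/s_t=QA_t+Y_t$, with $Q^*Y_t=0$. We have shown that $A_{t_0}=\sqrt2\,\Omega+o(1)$ and $\|Y_{t_0}\|\le Cd^{-1/2}$.

*Step 4: the almost linear iterations.* Put $\mu_t=s_t^{1/8}+d^{-1/2}$. Suppose that $s_t\le c$, $\|A_t-\sqrt2\,\Omega\|_F\le1$ and $\|Y_t\|\le1$. Then $\|Z_t\|\le Cs_t$, and (6), (14) and (16) give
$$\|Y_{t+1}\|\le(1-g\eta_t)\|Y_t\|+C\eta_t\mu_t,\qquad\|A_{t+1}-A_t\|_F\le C\eta_t\big(n^{-1/2}+s_t^{1/4}+\mu_t\|Y_t\|\big).$$
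Since $\mu_t$ increases, the first recursion gives $\|Y_t\|\le C\mu_t$. Also $\sum_{j<t}\eta_js_j^{1/4}\le Cs_t^{1/4}$ and $\tau_t\le C\log n$. Summing the second recursion yields
$$\|A_t-\sqrt2\,\Omega\|_F\le o(1)+Cs_t^{1/4}+C(n^{-1/2}+d^{-1})\log n=Cs_t^{1/4}+o(1).$$
For small $c$, these bounds close the induction and prove (7). ∎

### Proof of Theorem 2

*Step 1: choosing the axes.* Write $\Omega=O_1\Theta O_2^T$. Typically, the diagonal entries of $\Theta$ lie in $[1/K,K]$ for a constant $K$. Replace $Z_\star$ by $Z_\star O_1$, and every $Z_t$ by $Z_tO_2$. This preserves $L$ and (6). Since $\phi$ commutes with rotations, (7) now holds with $\Theta$ in place of $\Omega$. Since $\Omega$ is independent of the factors, the new $\xi_i$ and $\zeta_j$ are still independent Gaussians.

*Step 2: a symmetric approximation.* Round each coordinate of the $\xi_i$ and $\zeta_j$ to a finite symmetric grid that omits zero. Within one sign orbit of grid points, the $2^{r+1}$ counts from the two factors differ by $o(n)$. Move the surplus points to the origin, so that these counts become equal. Let the grid become finer and wider sufficiently slowly as $n\to\infty$.

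We obtain points $(\tilde\xi_i)$ and $(\tilde\zeta_j)$ with the same empirical law $\nu$, which is a symmetric cloud. Define $\tilde Z_\star,\tilde\Phi,\tilde L$ from these points. Then $\|\tilde Z_\star-Z_\star\|$ and $\mathcal W_2(\nu,N(0,I_r))$ are $o(1)$. So is $\|\tilde\Phi-\Phi\|$, because $\phi$ is bounded and continuous off the origin.

Take $\kappa=1/n$, and put $\tilde h(X)=n^{-2}\sum\tilde\ell(X_{ij}-\tilde L_{ij})$. For each fixed $R$, typically

$$\sup_{\|Z\|\le R}|h(UV^T)-\tilde h(UV^T)|=o(1).\tag{17}$$

Indeed, given the factors, $h(X)$ has mean $n^{-2}\sum\ell(X_{ij}-L_{ij})$, which is uniformly within $o(1)$ of $\tilde h(X)$. On the set in (17), the nuclear norm of $UV^T-L$ is $O(n)$. So (T2) and (T1) bound the expected supremum of the fluctuation by $O(d^{-1/2})$.

*Step 3: comparing trajectories.* A solution $u$ of (3) defines a matrix $\tilde Z=(\tilde U,\tilde V)$ with rows $u(\tilde\xi_i)$ and $u(\tilde\zeta_j)$. It satisfies $\dot{\tilde Z}=\tilde{\mathcal H}\tilde Z$, where
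$$\tilde{\mathcal H}=\frac1n\begin{pmatrix}0&\tilde H\\\tilde H^T&0\end{pmatrix},\qquad\tilde H=\tilde\psi(\tilde L-\tilde U\tilde V^T)\quad\text{entrywise}.$$
Always $\|\tilde{\mathcal H}\|_{op}\le1$. For fixed $\theta\in(0,1)$, if $\|Z_t\|$ and $\|\tilde Z\|$ are at most $\theta$, then

$$\|\mathcal H_t\|_{op},\ \|\tilde{\mathcal H}\|_{op}\le\gamma+C\theta^{1/8}+o(1).\tag{18}$$

For $\mathcal H_t$, this follows from (14) and (16). For $\tilde{\mathcal H}$, Markov's inequality gives $|(\tilde L-\tilde U\tilde V^T-L)_{ij}|+\kappa\le\theta$ outside a fraction $\theta+o(1)$ of the entries. Where this holds, monotonicity of $\psi$ gives $|\tilde H_{ij}-\bar H_{ij}|\le2\,\mathbb P(|M_{ij}|\le\theta\mid L)$. By (15), $\|\tilde H-\bar H\|_F/n\le C\theta^{1/8}+o(1)$, which proves (18).

Interpolate the iterates linearly, so that $Z(\tau_t)=Z_t$, and put $D=Z-\tilde Z$. Suppose that both trajectories lie in a fixed ball. On $[\tau_t,\tau_{t+1}]$ we then have $\dot Z=\mathcal H_tZ+o(1)$, and
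$$\langle\mathcal H_tZ,D\rangle=\frac1{nd}\operatorname{tr}\big(H_t^T(UV^T-\tilde U\tilde V^T)\big)+\tfrac12\langle\mathcal H_tD,D\rangle .$$
The matrix $-H_t/(nd)$ is a subgradient of $h$ at $X_t$. By (9), $\|W\odot(X_t-UV^T)\|_1=o(nd)$. So the first term on the right is at most $h(\tilde U\tilde V^T)-h(UV^T)+o(1)$. In the same way,
$$-\langle\tilde{\mathcal H}\tilde Z,D\rangle\le\tilde h(UV^T)-\tilde h(\tilde U\tilde V^T)+\tfrac12\langle\tilde{\mathcal H}D,D\rangle .$$
Adding these bounds and using (17), we obtain

$$\frac d{d\tau}\|D\|^2\le\big(\|\mathcal H_t\|_{op}+\|\tilde{\mathcal H}\|_{op}\big)\|D\|^2+o(1).\tag{19}$$

*Step 4: choosing the scales.* We may assume $\varepsilon\le1$. Take $\omega$ and $\bar s$ from Theorem 1, for accuracy $\varepsilon/4$. Fix $s\le\bar s$ small enough for the estimates below, and let $T$ be its time horizon. Then fix a much smaller $s'$. None of these numbers depends on $n$.

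Let $t_1$ and $t_2$ be the first indices with $s_{t_1}\ge s'$ and $s_{t_2}\ge s$. Then $\tau_{t_2}-\tau_{t_1}=\gamma^{-1}\log(s/s')+o(1)$. Start (3) at time $\tau_{t_1}$ from the positive map $s'\Theta\phi$. By (7), initially $\|D\|\le Cs'^{9/8}+o(1)$.

Up to time $\tau_{t_2}$, as long as $\|D\|\le s$, both trajectories have norm at most $Cs$. For small $s$, both norms in (18) are then at most $17\gamma/16$. Gronwall's inequality gives
$$\|D\|\le Cs'^{9/8}(s/s')^{17/16}+o(1)\le Cs'^{1/16}+o(1).$$
For small $s'$ this is below $s$, so it holds up to $\tau_{t_2}$. At that time, (7) gives
$$\|u-s\Theta\phi\|_{L^2(\nu)}\le Cs^{9/8}+Cs'^{1/16}+o(1)\le\omega s .$$
The map $u$ is still positive, by Proposition 1. By Theorem 1, $\|\tilde Z-\tilde Z_\star\|\le\sqrt2\,\varepsilon/4$ at some time in $[\tau_{t_2},\tau_{t_2}+T]$.

On this interval $\tilde Z$ is bounded, by (12). As long as $\|D\|\le1$, inequality (19) gives $\|D\|\le Ce^{3T/2}s'^{1/16}+o(1)$. Since $s'$ was chosen after $T$, we can make this at most $\varepsilon/4$. The iterate nearest to the time found above is therefore within $\varepsilon$ of $Z_\star$, and all earlier iterates are bounded. Finally, $\tau_{t_2}+T\le C\log n$. Undoing the rotations completes the proof. ∎

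### Proof of Proposition 4

A bounded change of variables reduces the claim to $A=I$. Put $f_{ij}(x)=|x|$ if $S_{ij}=0$, and $f_{ij}(x)=-\operatorname{sign}(S_{ij})x$ otherwise. Then $|x-S_{ij}|-|S_{ij}|\ge f_{ij}(x)$ and $\mathbb Ef_{ij}(x)=q|x|$.

Apply (T2) to the set $\{\mathcal TE:[E]_1\le1\}$, given the factors. After division by $nd$, the supremum on its right side is the largest norm among the $2n$ vectors
$$d^{-1}\sum_j\epsilon_{ij}W_{ij}\zeta_j,\qquad d^{-1}\sum_i\epsilon_{ij}W_{ij}\xi_i .$$
Given the mask and the signs, these vectors are Gaussian. The expected maximum is thus $O(\sqrt{\log n/d})=o(1)$. By homogeneity, typically

$$h(L+\mathcal TE)\ge qn^{-2}\|\mathcal TE\|_1-o(1)[E]_1\qquad\text{for all }E.\tag{20}$$

Both $n^{-1}\sum_i|v\cdot\xi_i|$ and $n^{-1}\sum_j|v\cdot\zeta_j|$ are at least $|v|/2$ for all $v$. This proves the claim for a single row.

In general, write $Y=\mathcal TE$, so that $Y_{ij}=a_i\cdot\zeta_j+\xi_i\cdot a_j'$. With coordinatewise signs,
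$$\frac1n\sum_jY_{ij}\operatorname{sign}(\zeta_j)=Pa_i+P'\xi_i,\qquad P=\sqrt{2/\pi}\,I+o(1),$$
where $P'$ does not depend on $i$. Adding an element of $\mathcal N$ replaces $a_i$ by $a_i+P^{-1}P'\xi_i$ and leaves $Y$ unchanged. For the new representative, $[E_U]_1\le Cn^{-2}\|Y\|_1$. The triangle inequality then gives the same bound for $n^{-2}\sum|\xi_i\cdot a'_j|$, and hence for $[E_V]_1$.

Thus $n^{-2}\|\mathcal TE\|_1\ge c[E]_\circ$. Applying (20) to a representative that attains $[E]_\circ$ proves (8). ∎

### Proof of Theorem 3

We work along a sequence with $\rho\to\infty$ and $\lambda\sqrt{\log n}\to0$, on which either $\lambda\sqrt d\to\infty$ or $p\ge p_0$. Constants may now depend on $p_0$. As in Charisopoulos et al. (2021), we combine sharpness with strong convexity of the surrogate.

Let $\chi(Z)$ be the distance from $Z$ to the set of factorizations of $L$. Put
$$\iota(Z)=n^{-1}\|U^TU-V^TV\|_F,\qquad\mathcal V=\chi^2+\iota/16 .$$
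We show that the region $\mathcal V\le v_0$ is invariant for a small constant $v_0$. By Theorem 2, the iterates enter it at an index $t_*\le C\rho\log n$.

*Step 1: geometry.* Let $\mathcal V(Z)\le v_0$, and let $Z'=(U_\star A,V_\star A^{-T})$ be a nearest factorization. Put $a=\max(\|A\|_{op},\|A^{-1}\|_{op})$. Testing on a singular vector of $A$ gives
$$(1-o(1))a^2-(1+o(1))a^{-2}\le\iota(Z')\le\iota(Z)+Ca\chi(Z).$$
So $a\le2$, and Proposition 4 applies. Also $\|Z\|\le C$ and $\|UV^T-L\|_F\le Cn\chi(Z)$.

For $N=(U'\Gamma,-V'\Gamma^T)\in\mathcal N$, the quantities $[N]_1$, $\|N\|$, $[N]_4$ and $\|\Gamma\|_F$ are comparable, and $[N]_\infty\le C\sqrt{\log n}\,\|N\|$. Let $\Pi$ be the orthogonal projection onto $\mathcal N$. Every $E\perp\mathcal N$ satisfies

$$[E]_1^2\le C\|E\|\,[E]_\circ,\qquad|\langle Z',E\rangle|\le C\sqrt{\log n}\,[E]_\circ,\qquad\|E\|^2\le[E]_\infty[E]_\circ.\tag{21}$$

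To prove this, write $E=E_0+N_0$, with $[E_0]_1=[E]_\circ$ and $N_0\in\mathcal N$. Since $[N_0]_1\le2[E]_1$, we have $\|E_0\|\le C\|E\|$. Next,
$$\|N_0\|^2=-\langle E_0,N_0\rangle\le[E_0]_{4/3}[N_0]_4\le C[E_0]_1^{1/2}\|E_0\|^{1/2}\|N_0\|,$$
which gives the first inequality. The other two follow from $\langle Z',E\rangle=\langle Z'-\Pi Z',E_0\rangle$ and $\|E\|^2=\langle E,E_0\rangle$.

*Step 2: one iteration.* Let $Z^+=Z+\Delta$ be the next iterate, so that $\|\Delta\|\le C/\rho$. The difference $D=Z-Z'$ is orthogonal to the tangent space $\mathcal N$. Write
$$D^+=Z^+-Z'=E+N,\qquad N=\Pi\Delta,\qquad E\perp\mathcal N.$$
Both $D$ and $D^+$ are within $\|\Delta\|$ of $E$.

Put $B(Y)=(nd)^{-1}\|W\odot Y_UY_V^T\|_1$. Under either of our two hypotheses, (9) gives
$$B(Y)\le C[Y]_1^2+o(1)\lambda\|Y\|^2 .$$

The linearized product equals $L-D_UD_V^T$ at $Z'$. At $Z^+$ it equals $L+\mathcal TE+D_U^+D_V^{+T}-\Delta_U\Delta_V^T$. The surrogate, divided by $nd$, is $(\lambda+\rho)$-strongly convex for $\|\cdot\|$. Comparing its values at these two points and using (8), we get
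$$c[E]_\circ+\lambda\langle Z',E+N\rangle+\left(\lambda+\frac\rho2\right)\big(\|E\|^2+\|N\|^2\big)+\frac\rho2\|\Delta\|^2\le\frac\rho2\chi^2+B(D)+B(D^+)+B(\Delta).$$

We bound the error terms as follows.

- By (21), the three $B$ terms sum to at most $C\|E\|[E]_\circ+o(1)\lambda\|E\|^2+C\|\Delta\|^2$. Here $\|E\|\le\sqrt{v_0}+o(1)$.
- By (21), $\lambda|\langle Z',E\rangle|\le o(1)[E]_\circ$.
- Since $|\langle Z',N\rangle|\le C\iota(Z')\|N\|$, we have $\lambda|\langle Z',N\rangle|\le\frac\rho2\|N\|^2+C\lambda^2(\iota^2+\chi^2)/\rho$.

Set $\mu=\lambda/\rho$. For small $v_0$, these bounds give

$$\frac c\rho[E]_\circ+(1+\mu)\|E\|^2+\frac12\|\Delta\|^2\le\chi^2+C\mu^2\mathcal V.\tag{22}$$

A subscript $+$ denotes the value at $Z^+$. With $\Gamma$ corresponding to $N$, comparison with the factorization $(U'(I+\Gamma),V'(I+\Gamma)^{-T})$ gives

$$\chi_+\le\|E\|+C\|\Delta\|^2,\qquad\text{and hence}\qquad\chi_+^2\le\|E\|^2+\tfrac18\|\Delta\|^2.\tag{23}$$

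In the update of $U^TU-V^TV$ under (6), the first-order terms containing $H_t$ cancel, as in Du, Hu and Lee (2018). Therefore

$$\iota_+\le(1-2\eta_t\lambda)\iota+\|\Delta\|^2.\tag{24}$$

Since $(1+\mu)(1-2\eta_t\lambda)=1-\mu$, inequalities (22)–(24) yield $(1+\mu)\mathcal V_+\le(1+C\mu^2)\mathcal V$. Thus $\mathcal V_+\le(1-\mu/2)\mathcal V$. This proves invariance, and it proves the theorem for $\lambda>0$.

*Step 3: the case $\lambda=0$.* Now $p\ge p_0$. By (6), $[Z_{t+1}-Z_t]_\infty\le\eta_t[Z_t]_1/p_0$. Hence $[Z_{t_*}]_\infty\le C\log n$. We claim that this bound persists.

With the other new rows fixed, the row $u_i^+$ minimizes $f(u)+\frac\rho2|u-u_i|^2$, where
$$f(u)=\frac1d\sum_jW_{ij}\big(|u\cdot v_j+u_i\cdot\Delta v_j-M_{ij}|-|S_{ij}|\big).$$
Comparison with $u=0$ gives $f(u_i^+)-f(0)\le\frac\rho2(|u_i|^2-|u_i^+|^2)$. The single-row case of Proposition 4 and the triangle inequality give
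$$f(u)-f(0)\ge(c-C\chi)|u|-C\|\Delta\||u_i|-C|\xi_i| .$$
So $|u_i^+|>|u_i|$ implies $|u_i^+|\le C|\xi_i|$. The same holds for the rows of $V$, which proves the claim.

It follows that $[E]_\infty\le\min(C\log n,\sqrt n\,\|E\|)$. By (21)–(23), with $m=c/(\rho\sqrt n)$,
$$\Big(1+\frac c{\rho\log n}\Big)\chi_+^2\le\chi^2,\qquad\chi_+^2+m\chi_+\le\chi^2 .$$
The first inequality brings $\chi$ below $n^{-1/2}$ in $C\rho\log^2n$ steps. By the second, $\chi$ decreases by at least $m/4$ per step while $\chi_+\ge m/2$. So $\chi\le m/2$ after $C\rho$ further steps. From then on $\chi_+/m\le(\chi/m)^2$, which gives the stated bound. ∎

### Proof of Theorem 4

We keep the notation of the last proof. Suppose that $\mathcal V(Z_t)\le v_0$. By convexity of $h$, together with (8), (9) and (21),
$$\langle\mathcal H_tZ_t,D\rangle\le-h(U_tV_t^T)+B(D)\le-c[D]_\circ+2B(D)\le-m\chi_t,$$
where $m=c_2/\sqrt n$ for a constant $c_2>0$. Also $\|\mathcal H_tZ_t\|\le\Lambda$ for a constant $\Lambda$. Hence
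$$\chi_{t+1}^2\le\chi_t^2-2m\eta_t\chi_t+\Lambda^2\eta_t^2 .$$

We now follow Goffin (1977). Put $R_t=\Lambda^2\eta_t/m$. The right side above is convex in $\chi_t$. If $\chi_t\le R_t$, evaluating it at 0 and at $R_t$ gives
$$\chi_{t+1}\le R_t\sqrt{1-m^2/\Lambda^2}\le R_{t+1},$$
provided that $c_1\le c_2^2/(2\Lambda^2)$. By (24), $\iota$ increases in total by at most $\Lambda^2\sum_t\eta_t^2\le\Lambda^2c_1$. Choose $c_1$ so small that also $R_0^2+\Lambda^2c_1\le v_0/2$. This is possible because $R_0=\Lambda^2c_1/c_2$.

Since $\sum_t\eta_t=\sqrt n$, Theorem 2 applies. It gives an index $t_*$ with $\chi_{t_*}\le R_0/2$, $\iota_{t_*}\le v_0$ and $\tau_{t_*}\le C\log n$. Then $\eta_{t_*}=\eta_0-c_1\tau_{t_*}/n\ge\eta_0/2$, and so $\chi_{t_*}\le R_{t_*}$.

By induction, $\mathcal V(Z_t)\le v_0$ and $\chi_t\le R_0(1-c_1/n)^t$ for all $t\ge t_*$. For $t<t_*$, the iterates are bounded and $(1-c_1/n)^t\ge1/2$. The stated bound follows. ∎
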